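\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Nonuniform Sampling Removes the Odd-Number Limitation\\ of Time-Invariant Washout Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A washout controller stabilizes the unforced equilibrium of $\dot x=Ax+Bu+d$ without knowing $d$. Under uniform sampling, a linear time-invariant controller of this kind must itself be unstable whenever $A$ has an odd number of positive eigenvalues. We ask whether the choice of the sampling instants can replace the unstable pole. For every known stabilizable pair $(A,B)$ with $A$ nonsingular, we show that it can, using a periodic pattern of sampling intervals in any prescribed range $[T_1,T_2]$ with $0<T_1<T_2$. For an odd-number plant, the least period is two if $\rank[B\ AB]\ge2$ and three otherwise. If the plant is controllable and of order at least two, almost every pair of alternating intervals admits a constant-gain finite-memory controller that reaches the unknown equilibrium in finite time. When sampling is sufficiently fast, we give an explicit design that uses a single difference $x_k-x_{k-1}$ and the pattern short, short, long, long. Two examples illustrate the results.
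\end{abstract}

\section{Introduction}
\subsection{Motivation and Background}
When the operating point of a plant is unknown, it is natural to use feedback that ignores constant signals. Delayed feedback \cite{pyragas92} and washout filters \cite{hassouneh} have this property, and so they leave the equilibria of the plant in place. They also share an obstruction, known as the \emph{odd-number limitation}: a stable linear time-invariant controller of this kind cannot stabilize an equilibrium with an odd number of positive eigenvalues \cite{ushio,kokame,hassouneh}. The upright position of a pendulum is an example. The analogous statement fails for autonomous periodic orbits \cite{fiedler}, but for equilibria it holds \cite{dewolff}, and it is an instance of the parity interlacing property \cite{youla}.

There are two standard remedies, and both act on the controller. The first gives it an unstable pole \cite{pyragas01,yamamoto,hassouneh}, so that its state diverges if the loop is opened. The second makes its gains time-varying, as in oscillating feedback \cite{schuster}, act-and-wait control \cite{konishi}, and periodic-gain delayed feedback \cite{leonov}. Periodic and multirate controllers are known, more generally, to escape parity interlacing \cite{kpt,hagiwara}. Fast modulation of the delay has also been used to enlarge the stability regions of delayed feedback \cite{gjurchinovski}.

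Giorgetti, Crocetti, Fravolini, and Ferrante \cite{source} recently designed time-invariant washout controllers that work for \emph{all} sampling intervals in a range $[T_1,T_2]$. The controller in their example has a pole at $1.0521$. An unstable pole is unavoidable there, because the plant is a saddle and uniform sampling is admissible. Their model, however, has a source of time variation outside the control law, namely the sampling instants. This suggests the following question. \emph{If the sampling intervals can be chosen in $[T_1,T_2]$, does the controller still need an unstable pole?}

\subsection{Contributions}
We answer this question for plants $\dot x=Ax+Bu+d$ with $(A,B)$ known and stabilizable, $A$ nonsingular, and $d$ unknown. The controllers are those of \cite{source}. They apply the same linear update at every sample and use no clock, counter, or time stamp.
\begin{itemize}
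\item If the plant is controllable and of order at least two, then for almost every pair of alternating intervals a constant-gain combination of finitely many past increments $x_k-x_{k-1}$ reaches the equilibrium in finite time. If $A$ has real spectrum, any two distinct intervals will do (Theorem~\ref{thm:deadbeat}).
\item For every plant and every $0<T_1<T_2$, we determine the least period of a sampling pattern for which a stable washout controller stabilizes the plant. It is one, two, or three, and it does not depend on $T_1$ and $T_2$ (Theorem~\ref{thm:period}).
\item For any ratio $r>1$ of long to short intervals and sufficiently fast sampling, the pattern short, short, long, long lets the basic law $u_k=C_0(x_k-x_{k-1})$ stabilize the plant, with an explicit gain (Theorem~\ref{thm:design}).
\end{itemize}
Examples in which two destabilizing sampling periods become stabilizing when alternated are known; see the survey \cite{hetel}. Finite-time convergence to an unknown equilibrium is also known when the gain may be switched \cite{konishi}. We know of no earlier general result that removes the odd-number limitation through the sampling instants alone. Our results concern a designed pattern, so they complement the worst-case results of \cite{source}.

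Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:main} solves it. Section~\ref{sec:design} gives the explicit design, and Section~\ref{sec:examples} contains the examples. Ancillary lemmas are proved in the appendix.

\subsection{Notation}
The symbols $\range P$ and $\adj P$ denote the image and the adjugate of a matrix $P$, and $\Re$, $\Im$ denote real and imaginary parts. A matrix is Schur (Hurwitz) if its eigenvalues lie in the open unit disc (open left half-plane). The letter $q$ denotes both a complex variable and the backward shift $(qx)_k=x_{k-1}$. For a polynomial matrix $f$, we write $f^-(q)\coloneqq f(-q)$. Polynomials have real coefficients unless stated otherwise. ``Almost every'' refers to Lebesgue measure.

\subsection{Preliminaries on periodic systems}
The monodromy matrix of a $p$-periodic linear recursion is its transition matrix over one period, and its eigenvalues are the multipliers. The recursion is exponentially stable if and only if this matrix is Schur \cite{bittanti}. We use the following form of the standard two-time-scale argument \cite{kokotovic}.

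\begin{lemma}\label{lem:avg}
Consider the $p$-periodic linear recursion
\[
w_{k+1}=F_kw_k+E_ks_k+O(\varepsilon),\qquad
s_{k+1}=s_k+\varepsilon(P_kw_k+Q_ks_k)+O(\varepsilon^2),
\]
whose remainders are linear in $(w_k,s_k)$. Suppose that $F\coloneqq F_{p-1}\cdots F_0$ is Schur. Let $w_k=\Pi_ks$ be the periodic solution for $\varepsilon=0$ and constant $s$, and let $\Gamma\coloneqq\sum_{k=0}^{p-1}(P_k\Pi_k+Q_k)$. As $\varepsilon\to0$, the multipliers are the eigenvalues of $F$ up to $o(1)$, together with the numbers $1+\varepsilon\gamma+o(\varepsilon)$, where $\gamma$ ranges over the eigenvalues of $\Gamma$. In particular, if $\Gamma$ is Hurwitz, the recursion is exponentially stable for all small $\varepsilon>0$.
\end{lemma}

\section{Problem Statement}\label{sec:problem}
\subsection{Problem setting}
The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+d,\qquad x\in\R^n,\quad u\in\R^m,
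\end{equation}
where $d$ is constant and unknown. The following assumption holds throughout.

\begin{assumption}\label{ass:main}
The matrix $A$ is nonsingular, $B$ has full column rank, and $(A,B)$ is stabilizable.
\end{assumption}

Nonsingularity makes the unforced equilibrium $\bar x\coloneqq-A^{-1}d$ unique, and stabilizability is necessary for our goal. The rank condition only discards redundant inputs.

The state is sampled at times $t_k$. We set $x_k\coloneqq x(t_k)$ and $h_k\coloneqq t_{k+1}-t_k$, and the input equals $u_k$ on $[t_k,t_{k+1})$. As in \cite{source}, the controller is
\begin{equation}\label{eq:ctrl}
\xi_{k+1}=L\xi_k+Gx_k,\qquad u_k=K\xi_k+Rx_k,
\end{equation}
with constant matrices and a state of any finite dimension.

\begin{definition}
Controller \eqref{eq:ctrl} is a \emph{stable washout controller} if $L$ is Schur and
\begin{equation}\label{eq:washout}
R+K(I-L)^{-1}G=0.
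\end{equation}
A \emph{pattern of period $p$} is a sequence of positive intervals with $h_{k+p}=h_k$.
\end{definition}

When $I-L$ is invertible, \eqref{eq:washout} is equivalent to the rank condition in \cite[Proposition~1]{source}. A special case, with $L$ nilpotent, is the finite-memory law
\begin{equation}\label{eq:fir}
u_k=\sum_{j=0}^{\nu}C_j(x_{k-j}-x_{k-j-1}),\qquad\text{that is,}\quad u=C(q)(1-q)x.
\end{equation}

\subsection{Discrete-time modeling}
By \eqref{eq:washout}, the point $(\bar x,(I-L)^{-1}G\bar x)$ is a closed-loop equilibrium with $u=0$ for every sampling sequence. Translating it to the origin, we may take $d=0$. Let $\Phi(h)\coloneqq e^{Ah}$ and $\Psi(h)\coloneqq A^{-1}(e^{Ah}-I)$. Then
\begin{equation}\label{eq:sampled}
x_{k+1}-x_k=\Psi(h_k)(Ax_k+Bu_k).
\end{equation}
We say that the controller \emph{stabilizes} the plant under a pattern if \eqref{eq:ctrl}, \eqref{eq:sampled} is exponentially stable. In that case $x(t)\to\bar x$ and $u(t)\to0$ exponentially, for every $d$, every initial condition, and every initial phase of the pattern.

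\begin{problem}\label{prob}
Given $0<T_1<T_2$, decide whether some stable washout controller stabilizes \eqref{eq:plant} under some pattern with values in $[T_1,T_2]$. If so, find the least possible period $p^\star$.
\end{problem}

The case of period one is classical. Note that $\det(-A)<0$ exactly when $A$ has an odd number of positive eigenvalues, counted with multiplicity.

\begin{fact}\label{fact:one}
One has $p^\star=1$ if and only if $\det(-A)>0$.
\end{fact}
\begin{proof}
Let $\mathcal A$ be the closed-loop matrix for a constant interval $h$. A Schur complement and \eqref{eq:washout} give
\[
\det(I-\mathcal A)=\det(I-L)\det\Psi(h)\det(-A).
\]
Here $\det(I-L)>0$ and $\det\Psi(h)\ge0$. Stability requires the left side to be positive, so $\det(-A)>0$.

For the converse, choose $h\in[T_1,T_2]$ such that $\Psi(h)$ is nonsingular and $(\Phi(h),\Psi(h)B)$ is stabilizable. This excludes only countably many values \cite{chen}. The system from $u$ to $(1-q)x$ is then stabilizable and detectable, with transfer matrix $(1-z^{-1})(zI-\Phi(h))^{-1}\Psi(h)B$. Such a system has a stable stabilizing controller if and only if it has an even number of real poles, counted by McMillan degree, between any two of its real unstable blocking zeros \cite{youla}, \cite[Section~5.3]{vidyasagar}. Here the only such zeros are $1$ and $\infty$. The number of poles between them is even because $\det(I-\Phi(h))>0$. Composing the resulting controller with $1-q$ gives a stable washout controller.
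\end{proof}

\section{Main Results}\label{sec:main}
\subsection{Two alternating intervals}\label{sec:two}
Consider the pattern $h_0,h_1,h_0,h_1,\dots$, and write $\Phi_i\coloneqq\Phi(h_i)$ and $\Psi_i\coloneqq\Psi(h_i)$.

\begin{definition}
The pair $(h_0,h_1)$ is \emph{nonresonant} if $\Phi_0-I$, $\Phi_1-I$, and $\Phi_0-\Phi_1$ are nonsingular, $\Phi_0+\Phi_1\ne2I$, and $(\Phi_0\Phi_1,B)$ is controllable.
\end{definition}

Suppose that $(A,B)$ is controllable. The last condition then holds unless two distinct eigenvalues of $A$ differ by a multiple of $2\pi i/(h_0+h_1)$ \cite{chen}. Each of the others fails only within the zero set of a nonzero analytic function. Hence almost every pair is nonresonant. If $A$ has real spectrum, every pair with $h_0\ne h_1$ is nonresonant.

For the rest of this subsection, fix a nonresonant pair and set
\[
M\coloneqq\tfrac12(\Psi_1^{-1}+\Psi_0^{-1}),\qquad
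N\coloneqq\tfrac12(\Psi_1^{-1}-\Psi_0^{-1}),\qquad
\hat B\coloneqq N^{-1}B.
\]
Nonresonance ensures that $N$ is invertible and $M\neq0$. The matrices $A,M,N,\Phi_i,\Psi_i$ all commute. Equation \eqref{eq:sampled} becomes
\[
(M+(-1)^kN)(x_k-x_{k-1})=Ax_{k-1}+Bu_{k-1}.
\]
Call a polynomial matrix $X$ \emph{admissible} if, for some polynomial matrix $C$,
\begin{equation}\label{eq:X}
X(q)=N^{-1}\big((1-q)M-qA\big)-q(1-q)\hat BC(q).
\end{equation}
Let $\hat x_k\coloneqq(-1)^kx_k$. Under \eqref{eq:fir}, the closed loop reads $X(q)x+(1+q)\hat x=0$. Multiplying this equation by $(-1)^k$ gives a second one, and together they form the frequency-lifted model \cite{bittanti}
\begin{equation}\label{eq:H}
H_X(q)\begin{bmatrix}x\\ \hat x\end{bmatrix}=0,\qquad
H_X(q)\coloneqq\begin{bmatrix}X(q)&(1+q)I\\(1-q)I&X(-q)\end{bmatrix}.
\end{equation}
Call a block matrix \emph{paired} if it has the form $\left[\begin{smallmatrix}f_1&f_2\\f_2^-&f_1^-\end{smallmatrix}\right]$. Sums and products of paired matrices are paired. Since $H_X$ is paired, $\det H_X$ is an even polynomial. With $X_0\coloneqq X(0)=N^{-1}M$, its value at zero is
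\[
D_0\coloneqq\det(X_0+I)\det(X_0-I),
\]
which is nonzero and independent of $C$.

We want to make $\det H_X$ constant. The difficulty is that a time-invariant controller changes only the diagonal blocks of $H_X$, and changes both at once. We will first perturb all four blocks and then remove the off-diagonal perturbation by row operations. This requires three lemmas. We say that a real matrix $P$ of full column rank \emph{controls} $X$ if
\[
\rank\begin{bmatrix}H_X(q)&\diag(P,P)\end{bmatrix}=2n\qquad\forall q\in\C.
\]

\begin{lemma}\label{lem:dep}
Let $X$ be admissible. Then $\hat B$ controls $X$. Moreover, let $P$ be any matrix that controls $X$, and define
\[
\mathcal D(q,Y_+,Y_-)\coloneqq\det\big(H_X(q)+\diag(PY_+,PY_-)\big).
\]
Then $\mathcal D(q,\cdot,\cdot)$ is nonconstant for each $q\ne\pm1$, and $\mathcal D(1,0,\cdot)$ is nonconstant.
\end{lemma}

Observe that $\mathcal D$ has degree at most one in each entry of $Y_+$ and $Y_-$, since each entry multiplies a matrix of rank one.

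\begin{lemma}\label{lem:single}
Let $n\ge2$. There exist an admissible $X$, a vector $b\in\range\hat B$, and a real row vector $e$ with $eb=0$ such that
\begin{itemize}
\item[(i)] $b$ controls $X$;
\item[(ii)] $X_0b\ne0$;
\item[(iii)] the polynomial $\beta(q)\coloneqq eX(-q)b$ does not vanish at any point of $i\R\setminus\{0\}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:lift}
Let $\tilde H(\zeta)$ be a square polynomial matrix, and let $\mathbf b$ be a constant real matrix with two independent columns. Suppose that $[\tilde H(\zeta)\ \ \mathbf b]$ has full row rank for all $\zeta\in\C$. If $\det\tilde H$ is congruent to a nonzero constant modulo a nonconstant polynomial $\varpi$, then $\det(\tilde H+\varpi\mathbf bZ)$ is a nonzero constant for some polynomial matrix $Z$.
\end{lemma}

\begin{theorem}\label{thm:deadbeat}
Let Assumption~\ref{ass:main} hold, let $(A,B)$ be controllable with $n\ge2$, and let $(h_0,h_1)$ be nonresonant. There exist a law \eqref{eq:fir} and an integer $k^\star$ such that, when the intervals alternate between $h_0$ and $h_1$,
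\[
x(t)=-A^{-1}d,\qquad u(t)=0\qquad\forall t\ge t_{k^\star}.
\]
This holds for every $d$ and every initial condition, whichever interval comes first.
\end{theorem}
\begin{proof}
It suffices to find an admissible $X$ with $\det H_X$ constant. Indeed, \eqref{eq:H} holds once the initial memory of the controller has been overwritten. Applying the polynomial matrix $\adj H_X(q)$ then gives $x_k=0$ after a fixed number of steps, and hence $u_k=0$ after finitely many more. Exchanging the two intervals only shifts the index $k$.

Take $X,b,e,\beta$ from Lemma~\ref{lem:single}. Let $\mathbf b\coloneqq\diag(b,b)$, and define $\varpi$ by
\[
\varpi(q^2)\coloneqq q^2(1-q^2)\beta(q)\beta(-q).
\]
If $c$ is a polynomial row divisible by $q(1-q)$, then $X+bc$ is admissible and satisfies (i)--(iii) with the same $\beta$.

\smallskip
\emph{Step 1: making the determinant constant modulo $\varpi$.}
Define $\mathcal D$ as in Lemma~\ref{lem:dep} with $P=b$, so that $\det H_{X+bc}(q)=\mathcal D(q,c(q),c(-q))$. At the zeros of $\varpi(q^2)$ we construct analytic germs of $c$, compatible with complex conjugation, such that
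\begin{equation}\label{eq:germ}
\mathcal D(q,c(q),c(-q))=D_0,\qquad c(0)=c(1)=0.
\end{equation}
The left side of the first equation is even, so it is enough to treat one point of each pair $\pm q_0$.

Let $q_0\notin\{0,\pm1\}$ be a zero. By Lemma~\ref{lem:dep}, we can fix all entries of $(Y_+,Y_-)$ but one, called $t$, at real values so that $\mathcal D=\mathcal D_0(q)+t\mathcal D_1(q)$ with $\mathcal D_1(q_0)\ne0$. Set $t=(D_0-\mathcal D_0)/\mathcal D_1$. This gives real rational rows $Y_\pm(q)$ that are regular at $q_0$ and $\bar q_0$. For $q$ near these points, prescribe $c(q)=Y_+(q)$ and $c(-q)=Y_-(q)$. The prescriptions do not conflict, because (iii) makes $\{q_0,\bar q_0\}$ and $\{-q_0,-\bar q_0\}$ disjoint.

At $q_0=1$ we do the same with $Y_+=0$, using the last assertion of Lemma~\ref{lem:dep}.

At $q_0=0$, let $c_0$ be a constant real row. The polynomial $\mathcal D(q,tc_0,tc_0)$ is even in $q$ and equals $D_0$ at $(q,t)=(0,0)$. Its derivative in $t$ at that point is
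\[
D_0\,c_0\big[(X_0+I)^{-1}+(X_0-I)^{-1}\big]b=2D_0\,c_0(X_0^2-I)^{-1}X_0b.
\]
By (ii), this is nonzero for some $c_0$. The implicit function theorem gives a real analytic $t$ with $t(0)=0$ such that $c(q)=t(q^2)c_0$ solves \eqref{eq:germ} near zero.

Hermite interpolation now yields a real polynomial row $c$ that matches all these germs up to the multiplicities of the zeros. It is divisible by $q(1-q)$. After replacing $X$ by $X+bc$, we have
\[
\det H_X\equiv D_0\pmod{\varpi(q^2)}.
\]

\smallskip
\emph{Step 2: an exact correction in all four blocks.}
Let $V_j(q)\coloneqq\left[\begin{smallmatrix}I_j&qI_j\\I_j&-qI_j\end{smallmatrix}\right]$. Since $H_X$ is paired, the second block row of $H_XV_n$ is the first one evaluated at $-q$. The entries of $V_n^{-1}H_XV_n$ are therefore even parts of polynomials, or odd parts divided by $q$. Thus
\[
V_n^{-1}H_XV_n=\tilde H(q^2)
\]
for a polynomial matrix $\tilde H$. Also $V_n\mathbf b=\mathbf bV_1$. Hence $[\tilde H(\zeta)\ \ \mathbf b]$ has full row rank for $\zeta\ne0$ by (i), and for $\zeta=0$ because $D_0\ne0$. Take $Z$ from Lemma~\ref{lem:lift} and set
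\[
Y(q)\coloneqq\varpi(q^2)V_1(q)Z(q^2)V_n(q)^{-1}.
\]
Then $\det(H_X+\mathbf bY)$ is a nonzero constant. Replacing $q$ by $-q$ exchanges the block rows of $V_j$, so $Y$ is paired. Since $qV_n^{-1}$ is polynomial, $Y$ is a polynomial matrix divisible by $q(1-q^2)\beta$. Denote its first row by $[f_1\ \ f_2]$.

\smallskip
\emph{Step 3: removing the off-diagonal correction.}
Write $f_2=(1+q)\beta g$, where the row $g$ is divisible by $q(1-q)$. Define
\[
l_1\coloneqq\beta g-(gb)\,eX^-,\qquad l_2\coloneqq(1+q)(gb)\,e,\qquad
U\coloneqq\begin{bmatrix}l_1&l_2\\l_2^-&l_1^-\end{bmatrix}.
\]
From $eX^-b=\beta$ and $eb=0$ we obtain
\[
l_1b=l_2b=0,\qquad(1+q)l_1+l_2X^-=f_2.
\]
In particular $U\mathbf b=0$. Therefore $\det(I-\mathbf bU)=1$ and
\[
(I-\mathbf bU)(H_X+\mathbf bY)=H_X+\mathbf b(Y-UH_X).
\]
The matrix $Y-UH_X$ is paired. Its first row is $[c\ \ 0]$, where $c\coloneqq f_1-l_1X-(1-q)l_2$ is divisible by $q(1-q)$. The right side is thus $H_{X+bc}$. So $X+bc$ is admissible and $\det H_{X+bc}$ is a nonzero constant.
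\end{proof}

\begin{remark}
Step 3 has a simple interpretation. The row $e$ of the closed-loop equation reads
\[
(-1)^ke(x_k-x_{k-1})=-(eX(q)x)_k,
\]
and an input in the direction $b$ does not affect it. A time-invariant filter can therefore extract from the samples a signal multiplied by $(-1)^k$, and use it in place of a periodic gain. No nonzero row $e$ of this kind exists when $n=1$.
\end{remark}

\subsection{First-order plants}
After scaling the state, an unstable first-order plant takes the form
\begin{equation}\label{eq:scalar}
\dot\eta=\lambda(\eta+u),\qquad\lambda>0.
\end{equation}
For this plant, a whole class of patterns fails.

\begin{proposition}\label{prop:neg}
Suppose that $p-1$ intervals of a pattern of period $p$ are equal and that the remaining one is at least as long. Then no stable washout controller stabilizes \eqref{eq:scalar}. In particular, none does under a pattern of period one or two.
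\end{proposition}
\begin{proof}
The function $W(q)\coloneqq R+qK(I-qL)^{-1}G$ is analytic on the closed unit disc, and $W(1)=0$. With $a_k\coloneqq1/(e^{\lambda h_{k-1}}-1)$, the plant reads
\[
a_k(\eta_k-\eta_{k-1})=\eta_{k-1}+u_{k-1}.
\]
By hypothesis, $\diag(a_0,\dots,a_{p-1})=\alpha I-\gamma vv^\top$, where $v$ is a coordinate vector and $0\le\gamma<\alpha$.

For $0<q<1$, we seek a solution $\eta_k=q^{-k}\tilde\eta_k$, with $\tilde\eta\ne0$ of period $p$ and $\xi_k=\sum_{j\ge0}L^jG\eta_{k-1-j}$. On such sequences the backward shift acts as $qS$, where $S$ is the cyclic shift on $\R^p$. Since $I-qS$ is invertible, such a solution exists if
\[
\Lambda(q)\coloneqq\chi(qS)-\gamma vv^\top,\qquad
\chi(q)\coloneqq\alpha-\frac{q(1+W(q))}{1-q},
\]
is singular. Let $\chi_j\coloneqq\chi(qe^{2\pi ij/p})$. Diagonalizing $S$ by the discrete Fourier transform gives
\begin{equation}\label{eq:detLambda}
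\det\Lambda(q)=\prod_{j=0}^{p-1}\chi_j-\frac\gamma p\sum_{j=0}^{p-1}\prod_{l\ne j}\chi_l.
\end{equation}
The factors $\chi_0$ and, for even $p$, $\chi_{p/2}$ are real. The others come in conjugate pairs. The real factors are positive at $q=0$, and $\chi_0\to-\infty$ as $q\uparrow1$.

Let $q_0\in(0,1)$ be the first point at which one of these real factors, say $\chi_j$, vanishes. There $\prod_{l\ne j}\chi_l\ge0$, so \eqref{eq:detLambda} gives $\det\Lambda(q_0)\le0$. On the other hand, $\det\Lambda(0)=\prod_ka_k>0$. Hence $\Lambda(q)$ is singular for some $q\in(0,q_0]$, and the closed loop has an unbounded solution.
\end{proof}

Thus the pattern short, short, long never works for \eqref{eq:scalar}. A suitable pattern short, long, long does.

\begin{proposition}\label{prop:pos}
Let $0<T_1<T_2$. There exist $h_0\in[T_1,T_2)$ and a stable washout controller of order three that stabilizes \eqref{eq:scalar} under the pattern $(h_0,T_2,T_2)$.
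\end{proposition}
\begin{proof}
Let $\theta\coloneqq e^{\lambda T_2}-1$, $a_0\coloneqq1+3\delta+\delta^2/2$, and $a_1=a_2\coloneqq1$, extended periodically. Define $h_0$ by $e^{\lambda h_0}-1=\theta/a_0$, and fix $\delta\in(0,1]$ so small that $h_0\ge T_1$. With $y_k\coloneqq\eta_{k+1}-\eta_k$, the plant reads $a_ky_k=\theta(\eta_k+u_k)$. For $\mu,\varepsilon\in(0,1)$, take
\[
u_k=-(1-\mu)(\eta_k-\sigma_k)-\frac{(1+\delta)y_{k-1}+y_{k-2}}{\theta},\qquad
\sigma_{k+1}=\sigma_k+\varepsilon(\eta_k-\sigma_k).
\]
This is a stable washout controller with state $(\eta_{k-1},\eta_{k-2},\sigma_k)$ and poles $0,0,1-\varepsilon$. In closed loop,
\begin{equation}\label{eq:fast}
a_ky_k+(1+\delta)y_{k-1}+y_{k-2}=f_k,\qquad f_k\coloneqq\theta\big(\mu\eta_k+(1-\mu)\sigma_k\big).
\end{equation}

First regard $f$ as an input. The $2\times2$ monodromy matrix $F$ of \eqref{eq:fast} satisfies
\[
\det F=\frac1{a_0},\qquad
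\operatorname{tr}F=1+\delta+\frac{2(1+\delta)-(1+\delta)^3}{a_0},\qquad
\det(I-F)=\frac{\delta^3}{2a_0}.
\]
Both determinants lie in $(0,1)$, and $\det(I+F)=2+2\det F-\det(I-F)>0$. Hence $F$ is Schur. Substitution shows that the periodic response to $f\equiv1$ is
\[
y_0=y_1=2/\delta,\qquad y_2=-1-4/\delta.
\]
Its sum over one period is $-1$.

Next let $\sigma\equiv0$. Apply Lemma~\ref{lem:avg} with small parameter $\mu$, $w_k=(y_{k-1},y_{k-2})/\mu$, and $s=\eta$. It gives $\Gamma=-\theta$, so we can fix $\mu>0$ for which the recursion in $(\eta_k,y_{k-1},y_{k-2})$ is exponentially stable.

Finally, apply Lemma~\ref{lem:avg} with small parameter $\varepsilon$, $w_k=(\eta_k,y_{k-1},y_{k-2})$, and $s=\sigma$. For constant $\sigma$, the periodic solution has $y=0$ and $\eta-\sigma=-\sigma/\mu$. Thus $\Gamma=-3/\mu$, and the closed loop is exponentially stable for small $\varepsilon>0$.
\end{proof}

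\subsection{The least period}
The preceding results solve Problem~\ref{prob}.

\begin{theorem}\label{thm:period}
Let Assumption~\ref{ass:main} hold and let $0<T_1<T_2$. Some stable washout controller stabilizes \eqref{eq:plant} under some pattern with values in $[T_1,T_2]$. The least possible period is
\[
p^\star=\begin{cases}
1&\text{if }\det(-A)>0,\\
2&\text{if }\det(-A)<0\text{ and }\rank[B\ \ AB]\ge2,\\
3&\text{if }\det(-A)<0\text{ and }\rank[B\ \ AB]=1.
\end{cases}
\]
\end{theorem}
\begin{proof}
By Fact~\ref{fact:one}, we may assume that $\det(-A)<0$, and period one is then excluded. In a Kalman decomposition, the uncontrollable coordinates are autonomous and exponentially stable. A controller therefore stabilizes the plant if and only if it stabilizes the controllable part with those coordinates set to zero.

If $\rank[B\ \ AB]\ge2$, the controllable part has order at least two. The square $[T_1,T_2]^2$ contains a pair that is nonresonant for this part, and Theorem~\ref{thm:deadbeat} gives $p^\star=2$.

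Otherwise the controllable part has order one. Its eigenvalue is positive, since $\det(-A)<0$ and the uncontrollable part is Hurwitz. Propositions~\ref{prop:neg} and~\ref{prop:pos} give $p^\star=3$.
\end{proof}

\begin{remark}
Exponential stability survives sufficiently small errors in $A$, $B$, and the individual intervals. By \eqref{eq:washout}, the limit remains the true unforced equilibrium. We claim no lower bound on these margins and no upper bound on the gains.
\end{remark}

\section{Controller Design}\label{sec:design}
The controller of Theorem~\ref{thm:deadbeat} may store many samples. When fast sampling is available, one stored sample suffices with a pattern of period four. Fix $r>1$ and consider
\begin{equation}\label{eq:pyragas}
u_k=\frac1\varepsilon K_d(x_k-x_{k-1}),\qquad h_k=\varepsilon\tau_k,\qquad
(\tau_0,\tau_1,\tau_2,\tau_3)=(r^{-1/2},r^{-1/2},r^{1/2},r^{1/2}).
\end{equation}
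Let $\kappa\coloneqq r^{1/2}+r^{-1/2}>2$. The design rests on the function
\[
\varphi(g)\coloneqq\frac{2\kappa+\kappa^2g+2\kappa g^2+4g^3}{1-g^4}.
\]
Uniform sampling corresponds to $\kappa=2$, for which $\varphi(g)=4/(1-g)$ is positive on $(-1,1)$. For $\kappa>2$, the numerator equals $-(\kappa-2)^2$ at $g=-1$, and this sign constraint disappears.

\begin{lemma}\label{lem:onto}
If $\kappa>2$, then $\varphi$ maps $(-1,1)$ onto $\R$ and the open unit disc onto $\C$.
\end{lemma}

The gain is computed in three steps.
\begin{enumerate}
\item Choose $K_s$ such that $A+BK_s$ is Hurwitz and $\Omega\coloneqq K_sA^{-1}B$ has distinct nonzero eigenvalues $\omega_1,\dots,\omega_m$. Almost every stabilizing gain qualifies, because $K_s\mapsto\Omega$ is a linear surjection.
\item Using Lemma~\ref{lem:onto}, solve $\varphi(g_j)=2\kappa(1+\omega_j)$ with $|g_j|<1$. Take real solutions for real $\omega_j$, and conjugate solutions for conjugate $\omega_j$.
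\item Let $\Xi$ be the real matrix with the eigenvectors of $\Omega$ and the eigenvalues $g_j$. Set
\begin{equation}\label{eq:gain}
K_d\coloneqq\Xi\,\Omega^{-1}K_sA^{-1}.
\end{equation}
\end{enumerate}

\begin{theorem}\label{thm:design}
Let Assumption~\ref{ass:main} hold, let $r>1$, and let $K_d$ be given by \eqref{eq:gain}. Then \eqref{eq:pyragas} stabilizes \eqref{eq:plant} for all sufficiently small $\varepsilon>0$. Moreover, $n$ of the multipliers have the form $e^{(\lambda_j+o(1))T}$ as $\varepsilon\to0$, where $T=2\kappa\varepsilon$ is the duration of the pattern and the $\lambda_j$ are the eigenvalues of $A+BK_s$.
\end{theorem}
\begin{proof}
By \eqref{eq:sampled}, the closed loop satisfies
\[
u_{k+1}=\tau_kK_d(Ax_k+Bu_k)+O(\varepsilon),\qquad
x_{k+1}=x_k+\varepsilon\tau_k(Ax_k+Bu_k)+O(\varepsilon^2).
\]
We apply Lemma~\ref{lem:avg} with $w=u$ and $s=x$. Since $K_dB=\Xi$ and $\tau_0\tau_1\tau_2\tau_3=1$, the matrix $F=\Xi^4$ is Schur. So is $BK_d$.

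For $\varepsilon=0$ and constant $x$, the vector $v_k\coloneqq Ax+Bu_k$ obeys $v_{k+1}=Ax+\tau_kBK_dv_k$. Its periodic solution is
\[
v_k=\sum_{j\ge0}\tau_{k-1}\cdots\tau_{k-j}(BK_d)^jAx.
\]
The sums $\sum_{k=0}^3\tau_k\tau_{k-1}\cdots\tau_{k-j}$ have period four in $j$. For $j=0,1,2,3$ they equal $2\kappa,\kappa^2,2\kappa,4$. Hence
\begin{equation}\label{eq:Gamma}
\Gamma=\varphi(BK_d)A=2\kappa A+B\psi(K_dB)K_dA,\qquad
\psi(g)\coloneqq\frac{\varphi(g)-2\kappa}{g}.
\end{equation}
By construction $\psi(\Xi)\Xi=2\kappa\Omega$, so \eqref{eq:gain} gives $\psi(\Xi)K_dA=2\kappa K_s$. Therefore $\Gamma=2\kappa(A+BK_s)$, and both claims follow from Lemma~\ref{lem:avg}.
\end{proof}

\begin{remark}
The slow modes are thus asymptotically those of the feedback $u=K_s(x-\bar x)$, which cannot be implemented when $\bar x$ is unknown.
\end{remark}

\section{Numerical examples}\label{sec:examples}
\emph{Finite-time convergence.} Consider the linearized inverted pendulum, sampled as follows:
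\[
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad
h_0=\ln2,\qquad h_1=\ln\tfrac32.
\]
Here $M=2I-\frac12A$ and $N=\frac12I$. Use \eqref{eq:fir} with the exact gains
\[
C_0=\begin{bmatrix}-170.7&49.9\end{bmatrix},\quad
C_1=\begin{bmatrix}-66.75&129.05\end{bmatrix},\quad
C_2=\begin{bmatrix}226.95&75.65\end{bmatrix}.
\]
Then $X(q)=4(1-q)I-(1+q)A-2q(1-q)BC(q)$, and expansion gives
\[
\det H_X=\det X\det X^--(1-q^2)\operatorname{tr}(X^-X)+(1-q^2)^2\equiv192.
\]
The state therefore reaches the unknown equilibrium in finite time. By Fact~\ref{fact:one}, no stable washout controller stabilizes this plant under any constant sampling interval.

\medskip
\emph{An uncertain plant.} The example of \cite{source} is the family
\[
A=\begin{bmatrix}a&1\\1&1\end{bmatrix},\qquad B=\begin{bmatrix}a/10\\1\end{bmatrix},\qquad|a|\le0.2,
\]
for which $\det(-A)=a-1<0$. Use \eqref{eq:pyragas} with $r=4$ and $K_d=[0\ \ {-0.99}]$. Then $\kappa=5/2$ and $K_dB=-0.99$ for every $a$. Formula \eqref{eq:Gamma} gives
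\[
\Gamma=5\big(A+\rho B\,[1\ \ 1]\big),\qquad\rho=\varphi(-0.99)/5-1\approx-1.854.
\]
The matrix in parentheses has determinant $(1+\rho)(a-1)>0$ and trace $1+\rho+a(1+\rho/10)<-0.69$. The estimates in Lemma~\ref{lem:avg} are uniform over the compact range of $a$. Hence, for all sufficiently small $\varepsilon$, the whole family is stabilized by one controller that stores a single scalar sample and has its only pole at zero.

\section{Conclusion}
For known stabilizable plants with nonsingular $A$, the odd-number limitation of stable time-invariant washout controllers can be removed by an arbitrarily small, designed departure from uniform sampling. Two alternating intervals suffice unless the controllable part has order one, in which case period three is necessary and sufficient. Bounding the gain and memory needed for a given $T_2-T_1$, and characterizing all successful patterns of longer period, remain open.

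\appendix
\section{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
In the coordinates $(w_k-\Pi_ks_k,s_k)$, the monodromy matrix is
\[
\begin{bmatrix}F+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&I+\varepsilon\Gamma+O(\varepsilon^2)\end{bmatrix}.
\]
Since $1$ is not an eigenvalue of $F$, the spectral subspace of the eigenvalues near $1$ is the graph of an $O(\varepsilon)$ linear function of $s$. On this subspace the matrix acts as $I+\varepsilon\Gamma+O(\varepsilon^2)$. The remaining eigenvalues tend to those of $F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dep}]
Whether $\hat B$ controls $X$ does not depend on $C$, so take $C=0$. The blocks of $H_X$ then commute, and
\[
H_X\begin{bmatrix}X^-&-(1+q)I\\-(1-q)I&X\end{bmatrix}=\diag(Q,Q),\qquad Q\coloneqq XX^--(1-q^2)I.
\]
Using $\Psi_i^{-1}+A=\Psi_i^{-1}\Phi_i$, we find
\[
N^2Q=M^2-N^2-q^2\big((M+A)^2-N^2\big)=(\Psi_0\Psi_1)^{-1}(I-q^2\Phi_0\Phi_1).
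\]
Suppose that the row $[l_1\ \ l_2]$ annihilates $H_X(q)$ and $\diag(\hat B,\hat B)$. Each $l_jN^{-1}$ then annihilates $I-q^2\Phi_0\Phi_1$ and $B$, and so it vanishes by the Hautus test. Hence $\hat B$ controls $X$.

Now let $X$ be any admissible matrix, and let $P\in\R^{n\times\ell}$ control it. Choose $E$ of full row rank with $\ker E=\range P$; it is empty if $\ell=n$. The matrix $\diag(E,E)H_X(q)$ has full row rank, so its kernel $\mathcal N\subset\C^{2n}$ has dimension $2\ell$. Write the elements of $\mathcal N$ as $(x_+,x_-)$. Let $\mathcal V_\pm$ be the spaces of linear forms on $\mathcal N$ that depend only on $x_\pm$. Together they span the dual of $\mathcal N$.

Let $q\ne\pm1$. If $(0,x_-)\in\mathcal N$, then $(1+q)Ex_-=0$, so these vectors form a space of dimension at most $\ell$. Thus $\dim\mathcal V_+\ge\ell$, and likewise $\dim\mathcal V_-\ge\ell$. Extend a basis of $\mathcal V_+\cap\mathcal V_-$ to bases of both spaces. The union is a basis of the dual of $\mathcal N$, and it can be split into $\ell$ elements of $\mathcal V_+$ and $\ell$ elements of $\mathcal V_-$. Hence there are complex matrices $Y_\pm$ such that $\diag(Y_+,Y_-)$ is injective on $\mathcal N$. Up to a nonzero factor, the coefficient of $t^{2\ell}$ in $\mathcal D(q,tY_+,tY_-)$ is
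\[
\det\begin{bmatrix}\diag(Y_+,Y_-)\\ \diag(E,E)H_X(q)\end{bmatrix}\ne0.
\]

For $q=1$, the matrix $H_X(1)$ is block triangular, and
\[
\mathcal D(1,0,Y_-)=\det(-N^{-1}A)\det\big(X(-1)+PY_-\big).
\]
The matrix $EX(-1)$ has full row rank. If $Y_-$ is injective on its kernel, the coefficient of $t^\ell$ in $\mathcal D(1,0,tY_-)$ is nonzero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
The matrix $M$ is nonzero and commutes with $\Phi_0\Phi_1$. Controllability of $(\Phi_0\Phi_1,B)$ therefore gives $MB\ne0$, and so $X_0\hat B\ne0$.

\emph{Case $m=1$.} Take $C=0$ and $b=\hat B$. Then (i) holds by Lemma~\ref{lem:dep}, and (ii) was just shown. Since $\beta$ is real and of degree at most one, (iii) holds provided $\beta\not\equiv0$. Suppose that $\beta\equiv0$ for every $e$ with $eb=0$. Then $b$ is an eigenvector of both $N^{-1}M$ and $N^{-1}A$. It is thus an eigenvector of $A^{-1}(M\pm N)$, and these two matrices are $(\Phi_1-I)^{-1}$ and $(\Phi_0-I)^{-1}$. So $B=Nb$ is an eigenvector of $\Phi_0\Phi_1$, which contradicts controllability because $n\ge2$.

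\emph{Case $m\ge2$.} Let $C(q)=C_0+qC_1$, for the moment with complex coefficients, and write $D(q,C)\coloneqq\det H_X(q)$. Consider the algebraic set
\[
\mathcal Z\coloneqq\{(q,C)\in\C\times\C^{2mn}:D(q,C)=0,\ \nabla_CD(q,C)=0\}.
\]
Its fiber over $q=0$ is empty. For $q\ne0$, the entries of $C(q)$ and $C(-q)$ are linear coordinates on $\C^{2mn}$. In these coordinates $D(q,\cdot)$ has degree at most one in each variable. It is nonconstant by Lemma~\ref{lem:dep} with $P=\hat B$, where the case $q=-1$ follows from evenness. It therefore has no repeated factor, and the fiber of $\mathcal Z$ has codimension at least two. Hence $\dim\mathcal Z\le2mn-1$, and almost every real $C$ lies outside the projection of $\mathcal Z$.

Fix such a $C$. At each of the finitely many zeros $q$ of $D(\cdot,C)$, Jacobi's formula and $\nabla_CD\ne0$ give $\adj H_X(q)\diag(\hat B,\hat B)\ne0$. For almost every $v\in\R^m$, the vector $b=\hat Bv$ then satisfies $\adj H_X(q)\diag(b,b)\ne0$ at all these zeros. By Cramer's rule, $[H_X(q)\ \ \diag(b,b)]$ has a nonzero maximal minor there, so (i) holds.

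The set of pairs $(C,v)$ that violate (i) is semialgebraic, hence measurable. By Fubini's theorem, we can fix $v$ such that (ii) holds and (i) holds for almost every $C$. Since $\rank\hat B\ge2$, there is a row $e$ with $eb=0$ and $e\hat B\ne0$. Then
\[
\beta(q)=\beta_0(q)+q(1+q)(\gamma_0-q\gamma_1),\qquad\gamma_j\coloneqq e\hat BC_jb,
\]
where $\beta_0$ does not depend on $C$. For real $t\ne0$, the equation $\beta(it)=0$ determines $(\gamma_0,\gamma_1)\in\R^2$ as a smooth function of $t$. So (iii) fails only when $(\gamma_0,\gamma_1)$ lies on a curve. Since $C\mapsto(\gamma_0,\gamma_1)$ is a linear surjection, (iii) also holds for almost every $C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
After multiplying on the left by a constant invertible matrix, we may assume that $\mathbf b=\left[\begin{smallmatrix}I_2\\0\end{smallmatrix}\right]$. The rows of $\tilde H$ below the second are then independent at every $\zeta\in\C$. By the Smith form, there is a unimodular $V$ such that
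\[
\tilde HV=\begin{bmatrix}S&*\\0&I\end{bmatrix},
\]
where $S$ is $2\times2$ and $\det S\equiv\delta\pmod\varpi$ for a constant $\delta\ne0$.

The ring $\R[\zeta]/(\varpi)$ is a finite product of local rings. Over such a ring, Gaussian elimination writes every matrix of determinant one as a product of elementary matrices. Apply this to $\diag(\delta^{-1},1)S$, and lift each elementary factor to $\R[\zeta]$. This gives a polynomial matrix $Z_0$ with $\det(S+\varpi Z_0)=\delta$. Take $Z=[Z_0\ \ 0]V^{-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onto}]
For $|g|<1$, the equation $\varphi(g)=\kappa-\omega$ is equivalent to $P_\omega(g)=0$, where
\[
P_\omega(g)\coloneqq\kappa(1+g^2)^2+\kappa^2g+4g^3+\omega(1-g^4).
\]
Since $P_\omega(\pm1)=\pm(\kappa\pm2)^2$, there is a root in $(-1,1)$ for every real $\omega$.

Suppose that, for some $\omega\in\C$, there is no root in the open disc. Every root $g_j$ then satisfies $\Re\big(g/(g-g_j)\big)\le\frac12$ at $g=\pm1$, so $\Re(gP_\omega'/P_\omega)\le2$ at these two points. There $gP_\omega'=8\kappa\pm(\kappa^2+12)-4\omega$, and the two inequalities give
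\begin{equation}\label{eq:strip}
4|\Re\omega|\le\kappa^2-4.
\end{equation}
For every $\omega$ in the strip \eqref{eq:strip}, the quantity
\[
\Im\big(e^{-2it}P_\omega(e^{it})\big)=-\sin t\,\big(\kappa^2-4+4\Re\omega\cos t\big)
\]
is nonzero when $\sin t\ne0$. Together with $P_\omega(\pm1)\ne0$, this shows that $P_\omega$ has no root on the unit circle. By the argument principle, the number of roots in the disc is constant over the strip. It is positive at $\omega=0$, which is a contradiction.
\end{proof}

\end{document}
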